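\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\def\R{{\mathbb{R}}}
\def\cc{{\mathfrak{c}}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title[Multiplier rules without completeness]{Multiplier rules for equality constraints with values in an incomplete normed space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which normed spaces can serve as the space of values of an equality constraint in the multiplier rule. We construct an incomplete normed space on which every G\^ateaux differentiable contraction has a fixed point, so that Fritz John's theorem and the inverse function theorem hold there for all $C^1$ mappings. No incomplete space works for strictly differentiable constraints, and no separable incomplete space works for $C^\infty$ constraints. For analytic constraints there are separable examples.
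\end{abstract}
\maketitle

\section{Introduction}
We show that the multiplier rule for continuously differentiable equality constraints does not force the space of values of the constraints to be complete.

Our starting point is a theorem of Yilmaz \cite{Y}, which extends results of Halkin \cite{HH}, Michel \cite{PM} and Blot \cite{BL}. It gives multipliers for a constraint $h(x)=0$, where $h$ takes its values in $\R^q$, is continuous near the solution, and is Hadamard differentiable at the solution. The unknown ranges over an arbitrary normed space, so no completeness is assumed in the statement. The only complete space in sight is $\R^q$. It is natural to ask which normed spaces $Y$ may replace $\R^q$, and how the answer depends on the regularity of $h$.

The classical rule for infinite-dimensional $Y$ goes back to Lyusternik \cite{LY} and Graves \cite{GR} and is set in Banach spaces. So is the rule of Jourani and Silva \cite{JS} for G\^ateaux differentiable constraints. Mohammadi and Mordukhovich \cite[Theorem 2.2]{MM} allow arbitrary normed spaces, but they assume that the nonlinear constraint is metrically subregular, which is not a condition on its derivative.

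There is a good reason to expect that completeness is necessary. Borwein \cite{BO} proved that a normed space is complete as soon as all its contractions have fixed points. (This is false for metric spaces; see \cite{EL,GE}.) However, his theorem says nothing about \emph{differentiable} contractions, and only these occur in the proof of the multiplier rule for smooth constraints. To our knowledge, it has not been decided whether the multiplier rule or the inverse function theorem characterizes Banach spaces.

Our contributions are the following.
\begin{itemize}
\item We construct an incomplete normed space for which both theorems hold for all $C^1$ mappings. The construction uses only the usual axioms of set theory (ZFC).
\item For analytic constraints, we find a suitable incomplete space inside every infinite-dimensional separable Banach space.
\item We show that in the first result $C^1$ cannot be relaxed to strict differentiability, and that in the second one analyticity cannot be relaxed to $C^\infty$. Under the hypotheses of \cite{Y}, only finite-dimensional spaces work.
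\item As the main tool, we prove that a continuous G\^ateaux differentiable function on $\ell_\infty(\Gamma)$ has no strict local extremum when $\Gamma$ is large enough.
\end{itemize}

The last result is related to two known ones. Day \cite{DA} showed that $\ell_\infty(\Gamma)$ has no equivalent strictly convex norm when $\Gamma$ is uncountable. H\'ajek \cite{HA} showed that a function on $c_0(\Gamma)$ with a locally uniformly continuous derivative depends locally on countably many coordinates. We assume neither convexity nor any continuity of the derivative. Our proof follows paths along which the function hardly changes, an idea of Leach and Whitfield \cite{LW}. It also needs a variant of the disjointization lemma of Rosenthal and Kupka \cite{RO,KU}, which we deduce from a theorem of Shelah \cite{SH}. The incomplete spaces are then obtained by a transfinite diagonalization against continuous mappings, a method which van Mill \cite{VM} used to build normed spaces with the domain invariance property. The counterexamples are elementary adaptations of ideas from \cite{BE,BO,DU}.

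The theorems are stated in Section 2, and the tools are recalled in Section 3. Section 4 treats functions on $\ell_\infty(\Gamma)$. Sections 5 and 6 construct the incomplete spaces. Section 7 contains the counterexamples.

\section{Statements of the Main Results}
Let $E$ and $Y\ne\{0\}$ be real normed spaces and let $\Omega\subset E$ be open. Given $f,g_1,\dots,g_p:\Omega\to\R$ and $h:\Omega\to Y$, we study the problem
\[
({\mathcal P})
\left\{
\begin{array}{cl}
{\rm Maximize} & f(x)\\
{\rm subject\;to} & x\in\Omega\\
 & \forall i\in\{1,\dots,p\},\ g_i(x)\ge0\\
 & h(x)=0.
\end{array}\right.
\]
For a solution $\hat x$ we set $I:=\{i: g_i(\hat x)=0\}$, and we make three assumptions.
\begin{itemize}
\item[(i)] $f$ and the $g_i$ with $i\in I$ are Hadamard differentiable at $\hat x$.
\item[(ii)] The $g_i$ with $i\notin I$ are lower semicontinuous at $\hat x$.
\item[(iii)] $D_Gh(\hat x)$ exists and has a bounded linear right inverse.
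\end{itemize}
For $Y=\R^q$, (iii) is the linear independence assumption of \cite{Y}. For infinite-dimensional $Y$, surjectivity alone would be too weak even for linear problems: take a discontinuous linear form $f$ on $Y$, let $E$ be $Y$ with the norm $\|y\|+|f(y)|$, and let $h$ be the identity.

The \emph{multiplier rule} asserts that there exist $\mu\in Y^*$ and nonnegative numbers $\lambda_0$ and $\lambda_i$ ($i\in I$), these numbers being not all zero, such that
\begin{equation}\label{rule}
\lambda_0D_Hf(\hat x)+\sum_{i\in I}\lambda_iD_Hg_i(\hat x)+\mu\circ D_Gh(\hat x)=0.
\end{equation}
If some $w\in\ker D_Gh(\hat x)$ satisfies $D_Hg_i(\hat x)w>0$ for all $i\in I$, then evaluation at $w$ shows that we can take $\lambda_0=1$.

We consider five classes of constraints, each of which contains the next one.
\begin{itemize}
\item[$(H)$] $h$ is continuous near $\hat x$ and Hadamard differentiable at $\hat x$.
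\item[$(S)$] $h$ is strictly differentiable at $\hat x$.
\item[$(G)$] $h$ is G\^ateaux differentiable near $\hat x$, and $D_Gh$ is continuous at $\hat x$ for the operator norm. This includes all $C^1$ mappings.
\item[$(C^\infty)$] $h$ is of class $C^\infty$ near $\hat x$.
\item[$(C^\omega)$] $h$ is analytic near $\hat x$.
\end{itemize}
We say that $Y$ has the \emph{multiplier property} for one of these classes when the multiplier rule holds for every $E$, every problem $({\mathcal P})$ and every solution $\hat x$ such that (i)--(iii) hold and $h$ belongs to the class.

A \emph{local contraction} of $Y$ is a $k$-Lipschitzian mapping $T:B_Y(a,r)\to Y$, defined on an open ball, with $k<1$ and $\|T(a)-a\|<(1-k)r$. Every contraction of $Y$ restricts to a local contraction on a large ball.

\begin{theorem}\label{th21}
There exists an incomplete normed space $Y$ with the following properties.
\begin{itemize}
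\item[(a)] Every G\^ateaux differentiable local contraction of $Y$ has a fixed point.
\item[(b)] $Y$ has the multiplier property for $(G)$.
\item[(c)] If $F$ is a $C^1$ mapping from an open subset of $Y$ into $Y$ and $DF(a)$ has a bounded inverse, then $F$ is a $C^1$ diffeomorphism between open neighborhoods of $a$ and $F(a)$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{th22}
Every infinite-dimensional separable Banach space contains a dense hyperplane $Y$ with the following properties.
\begin{itemize}
\item[(a)] Every analytic local contraction of $Y$ has a fixed point.
\item[(b)] $Y$ has the multiplier property for $(C^\omega)$.
\end{itemize}
\end{theorem}

The next theorem gives the limits of these two results.

\begin{theorem}\label{th23}
Let $Y\neq\{0\}$ be a normed space.
\begin{itemize}
\item[(a)] $Y$ has the multiplier property for $(H)$ if and only if $\dim Y<\infty$.
\item[(b)] $Y$ has the multiplier property for $(S)$ if and only if $Y$ is complete.
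\item[(c)] If $Y$ is separable or is an inner product space, then $Y$ has the multiplier property for $(C^\infty)$ if and only if $Y$ is complete.
\end{itemize}
\end{theorem}

Theorem \ref{th21} rests on the following result, where $\cc=2^{\aleph_0}$.

\begin{theorem}\label{th24}
Let $\varphi$ be a continuous and G\^ateaux differentiable real function on an open ball $B(x,r)$ of $\ell_\infty(\Gamma)$. There exists $D\subset\Gamma$ with $|D|\le\cc^+$ such that $\varphi(x+v)=\varphi(x)$ whenever $\|v\|<r$ and the support of $v$ is countable and disjoint from $D$. In particular, if $|\Gamma|>\cc^+$, then $x$ is not a strict local extremum of $\varphi$.
\end{theorem}

We do not know whether $D$ can always be taken countable.

\section{Recalls and Notation}
The G\^ateaux derivative $D_Gh(x)$ is a bounded linear mapping such that, for every $u$, $(h(x+tu)-h(x))/t\to D_Gh(x)u$ as $t\to0$. It is a Hadamard derivative, written $D_Hh(x)$, if $(h(x+tu')-h(x))/t$ has the same limit as $t\downarrow0$ and $u'\to u$. The mapping $h$ is strictly differentiable at $x$ if the Lipschitz constant of $u\mapsto h(u)-D_Gh(x)u$ on $B(x,r)$ tends to $0$ with $r$. The mean value inequality shows that $(G)$ implies $(S)$. The classes $C^n$ are understood in the sense of Fr\'echet. A mapping is analytic if near each point $x$ it has the form $x+u\mapsto\sum_nA_n(u,\dots,u)$, with bounded $n$-linear mappings $A_n$ such that $\sum_n\|A_n\|s^n<\infty$ for some $s>0$.

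Dimension always means algebraic dimension. In $\ell_\infty(\Gamma)$, we write $1_A$ for the indicator function of $A$, and $e_\gamma:=1_{\{\gamma\}}$.

For set theory we refer to \cite{JE}. Throughout the paper,
\[
\theta:=\cc^+,\qquad \kappa:=\theta^+,\qquad \Sigma:=\{\delta<\kappa:\ \operatorname{cf}\delta=\omega_1\}.
\]
The cardinal $\theta$ is regular, $\theta>\omega_1$, and $\theta^{\aleph_0}=\theta$. A \emph{club} is a closed unbounded subset of $\kappa$. An intersection of at most $\theta$ clubs is a club. So is the diagonal intersection $\{\gamma:\forall\eta<\gamma,\ \gamma\in C_\eta\}$ of clubs $C_\eta$, $\eta<\kappa$. A set is \emph{nonstationary} if it misses some club. The set $\Sigma$ meets every club.

The diagonal union of sets $B_\eta\subset\kappa$ is $\nabla_\eta B_\eta:=\{\gamma:\exists\eta<\gamma,\ \gamma\in B_\eta\}$. A \emph{normal ideal} is a proper ideal of subsets of $\kappa$ which contains the nonstationary sets and is closed under diagonal unions. It is then closed under unions of $\theta$ sets.

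A \emph{charge} is a finitely additive function from the subsets of $\kappa$ into $[0,\infty[$. It is positive on at most countably many members of a disjoint family. Each $\ell\in\ell_\infty(\kappa)^*$ defines a charge $|\ell|(A):=\sup\{\ell(u):|u|\le1_A\}$.

We use four known theorems.

\begin{theorem}[Ekeland \cite{EK}]\label{ekeland}
Let $u$ be a bounded continuous real function on a nonempty complete metric space $(F,d)$. There exists $x\in F$ such that $u(y)\le u(x)+\frac12d(x,y)$ for all $y\in F$.
\end{theorem}

\begin{theorem}[Hajnal \cite{HJ}]\label{hajnal}
Let $|\Gamma|>\kappa$. For each $\gamma\in\Gamma$ let $D_\gamma$ be a set with $\gamma\notin D_\gamma$ and $|D_\gamma|<\kappa$. There exists $\Delta\subset\Gamma$ such that $|\Delta|=|\Gamma|$ and $D_\gamma\cap\Delta=\emptyset$ for all $\gamma\in\Delta$.
\end{theorem}

\begin{theorem}[Mycielski, see {\cite[19.1]{KE}}]\label{mycielski}
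Let $U$ be a nonempty Polish space without isolated points, and let $M_n\subset U^n$ be meager for each $n\ge1$. There exists a Cantor set $C\subset U$ such that, for all $n$, no $n$-tuple of distinct points of $C$ belongs to $M_n$.
\end{theorem}

\begin{theorem}[Shelah {\cite[Chapter XIII]{SH}}]\label{shelah}
Let $J$ be a normal ideal which contains $\kappa\setminus\Sigma$. There exist sets $B_i\notin J$, $i<\kappa^+$, such that $B_i\cap B_j\in J$ for $i\ne j$.
\end{theorem}

This last theorem is usually presented in the language of forcing, so we include a translation of Shelah's argument.

\begin{proof}
Suppose that the conclusion fails. In the Boolean algebra of subsets of $\kappa$ modulo $J$, the class of a diagonal union is the supremum of the classes of its terms. By our supposition, this algebra has no strictly monotone sequence of length $\kappa^+$. Hence every family has a supremum, which is already the supremum of at most $\kappa$ of its members.

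Since $\kappa$ is regular, there are unbounded sets $Q_i\subset\kappa$, $i<\kappa^+$, with bounded pairwise intersections. For $\delta\in\Sigma$ fix an injection $b_\delta:\delta\to\theta$. For $\eta<\theta$ let $T_{i,\eta}$ be the set of $\delta\in\Sigma$ such that $\{\xi\in Q_i\cap\delta:b_\delta(\xi)<\eta\}$ is unbounded in $\delta$. As $\theta$ is regular and larger than $\omega_1$, the union $\bigcup_{\eta<\theta}T_{i,\eta}$ contains every limit point of $Q_i$ which lies in $\Sigma$. So $T_{i,\eta}\notin J$ for some $\eta$. Keeping $\kappa^+$ of the indices $i$, we may assume that $\eta$ does not depend on $i$, and we write $T_i:=T_{i,\eta}$.

The nonincreasing sequence $(\sup_{i\ge j}[T_i])_{j<\kappa^+}$ is eventually equal to some $a\ne0$. We can therefore choose pairwise disjoint sets $I_\rho\subset\kappa^+$, $\rho<\theta$, each of cardinality $\kappa$, with $\sup_{i\in I_\rho}[T_i]=a$. Enumerate their union without repetition as $(i(\xi))_{\xi<\kappa}$. Choose $r(\xi)<\kappa$ so that the sets $Q_{i(\xi)}\setminus r(\xi)$ are pairwise disjoint. Each of the $\theta$ sets
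\[
\{\delta:\ \exists\xi<\delta,\ i(\xi)\in I_\rho\text{ and }\delta\in T_{i(\xi)}\}
\]
has class $a$. Hence they have a common point $\delta$ in the club $\{\delta:\forall\xi<\delta,\ r(\xi)<\delta\}$. Then $\{\xi<\delta:b_\delta(\xi)<\eta\}$ meets $\theta$ of the disjoint sets $Q_{i(\xi)}\setminus r(\xi)$. This is impossible, since $b_\delta$ is injective and $\eta<\theta$.
\end{proof}

\section{Proof of Theorem \ref{th24}}
The plan is to find a coordinate $\gamma$ and two paths, starting at $0$ and at $e_\gamma$, which end at the same point and along which the function is almost constant. At each step we raise all the coordinates in a set $A\ni\gamma$, except that on the second path the coordinate $\gamma$ stays equal to $1$. We first produce the sets $A$.

\subsection{To find null sets through a given point}
\begin{lemma}\label{lem41}
Let $(m_\xi)_{\xi<\kappa}$ be charges. There exist a club $C$ and sets $A_{\eta,i}\subset\kappa$ $(\eta<\kappa,\ i<\omega_1)$ with the following property. For each $\gamma\in\Sigma\cap C$ there are $\eta<\gamma$ and $i<\omega_1$ such that
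\[
\gamma\in A_{\eta,i}\quad\text{and}\quad m_\gamma(A_{\eta,i}\setminus\{\gamma\})=0.
\]
\end{lemma}

\begin{proof}
The real function $\beta\mapsto m_\xi([0,\beta[)$ is nondecreasing on $\kappa$, so it is constant from some $\beta_\xi\in\,]\xi,\kappa[$ on. The charge $\nu_\xi(A):=m_\xi(A\cap[\beta_\xi,\kappa[)$ then vanishes on bounded sets. Let ${\mathcal N}$ be the family of sets on which all the $\nu_\xi$ vanish. Let $J$ be the family of sets $B\subset\kappa$ such that
\[
B\cap\Sigma\cap C_0\subset\nabla_\eta N_\eta
\]
for some club $C_0$ and some sets $N_\eta\in{\mathcal N}$, $\eta<\kappa$. We claim that $\kappa\in J$.

The family $J$ contains $\kappa\setminus\Sigma$ and all members of ${\mathcal N}$. It is stable under passing to subsets and under adding a nonstationary set. It is also closed under diagonal unions. Indeed, suppose that $B_\zeta\in J$ is witnessed by $C_\zeta$ and $(N_{\zeta,\eta})_\eta$. Reindex the $N_{\zeta,\eta}$ by a bijection $\pi:\kappa\times\kappa\to\kappa$, and intersect the diagonal intersection of the $C_\zeta$ with the club $\{\gamma:\pi(\gamma\times\gamma)\subset\gamma\}$. This gives a witness for $\nabla_\zeta B_\zeta$.

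If $\kappa\notin J$, then $J$ is thus a normal ideal, and Theorem \ref{shelah} gives sets $B_i$, $i<\kappa^+$. For $i>0$, list the ordinals below $i$ as $(j_\eta)_{\eta<\kappa}$, with repetitions allowed, and set
\[
B_i':=B_i\setminus\nabla_\eta(B_i\cap B_{j_\eta}).
\]
Then $B'_i\notin J$ and $B_i'\cap B_{j_\eta}\subset[0,\eta]$. So the $B_i'$ have bounded pairwise intersections, and each $\nu_\xi$ is positive on at most countably many of them. There are only $\kappa$ charges $\nu_\xi$, so some $B_i'$ belongs to ${\mathcal N}\subset J$. This contradiction proves the claim. Fix $C_0$ and $(N_\eta)$ which witness that $\kappa\in J$.

Define $\chi:\kappa\to\omega_1$ by recursion: $\chi(\xi)$ is the least $i<\omega_1$ such that $m_\xi(\{\zeta<\xi:\chi(\zeta)=i\})=0$. Set
\[
C:=\{\delta\in C_0:\ \forall\xi<\delta,\ \beta_\xi\le\delta\},\qquad A_{\eta,i}:=N_\eta\cap\chi^{-1}(i)\cap C.
\]
The set $C$ is a club. Given $\gamma\in\Sigma\cap C$, choose $\eta<\gamma$ with $\gamma\in N_\eta$, and let $A:=A_{\eta,\chi(\gamma)}$. Then $\gamma\in A$. We have $m_\gamma(A\cap[0,\gamma[)=0$ by the definition of $\chi$, and $A\cap\,]\gamma,\beta_\gamma[\,=\emptyset$ by the definition of $C$. Finally, $m_\gamma(A\cap[\beta_\gamma,\kappa[)\le\nu_\gamma(N_\eta)=0$.
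\end{proof}

\subsection{To make the two paths meet}
\begin{lemma}\label{lem42}
Let $\varphi$ be continuous and G\^ateaux differentiable on an open subset of $\ell_\infty(\kappa)$ which contains $K:=[0,1]^\kappa$. Then $\varphi(e_\gamma)=\varphi(0)$ for some $\gamma<\kappa$.
\end{lemma}

\begin{proof}
For $x\in K$ and $\xi<\kappa$, let $x^\xi\in K$ be obtained from $x$ by replacing $x(\xi)$ with $1$. For each $x\in K$, apply Lemma \ref{lem41} to the charges
\[
m_\xi:=|D_G\varphi(x)|+|D_G\varphi(x^\xi)|.
\]
We obtain a club $C^x$ and sets $A^x_{\eta,i}$. Only countably many $\xi$ satisfy $D_G\varphi(x)e_\xi\ne0$. After removing an initial segment from $C^x$, we may therefore assume that $D_G\varphi(x)e_\xi=0$ for all $\xi\in C^x$.

Define an increasing family of closed subspaces $(Z_\alpha)_{\alpha<\kappa}$ as follows. Let $Z_0:=\{0\}$. Let $Z_{\alpha+1}$ be the closed span of $Z_\alpha$ and of the indicator functions of the sets $A^x_{\eta,i}$ with $x\in Z_\alpha\cap K$, $\eta\le\alpha$ and $i<\omega_1$. At limit ordinals take the closure of the union. Since $\theta^{\aleph_0}=\theta$, we have $|Z_\alpha|\le\theta$ for all $\alpha$. Hence $\bigcap_{x\in Z_\alpha\cap K}C^x$ is a club for each $\alpha$. Choose $\gamma\in\Sigma$ in the diagonal intersection of these clubs.

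The subspace $Z:=\bigcup_{\alpha<\gamma}Z_\alpha$ is closed, because $\operatorname{cf}\gamma=\omega_1$. For each $x\in Z\cap K$ we have $\gamma\in\Sigma\cap C^x$, so there is a set $A$ such that
\begin{equation}\label{step}
\gamma\in A,\qquad 1_A\in Z,\qquad D_G\varphi(x)1_A=0,\qquad D_G\varphi(x^\gamma)1_{A\setminus\{\gamma\}}=0.
\end{equation}

Let $\varepsilon>0$. Let $F$ be the set of all $x\in Z\cap K$ such that $x(\gamma)=\|x\|$ and
\[
|\varphi(x)-\varphi(0)|+|\varphi(x^\gamma)-\varphi(e_\gamma)|\le\varepsilon\,x(\gamma).
\]
This set is closed and contains $0$. By Theorem \ref{ekeland} there is $x\in F$ such that
\begin{equation}\label{max}
\forall y\in F,\quad y(\gamma)\le x(\gamma)+\tfrac12\|y-x\|.
\end{equation}
Suppose that $x(\gamma)<1$. Take $A$ as in \eqref{step} and set $y:=x+t1_A$, where $0<t<1-x(\gamma)$. Then $y\in Z\cap K$, $\|y\|=y(\gamma)=x(\gamma)+t$, and $y^\gamma=x^\gamma+t1_{A\setminus\{\gamma\}}$. By \eqref{step}, both $\varphi(y)-\varphi(x)$ and $\varphi(y^\gamma)-\varphi(x^\gamma)$ are $o(t)$. So $y\in F$ for small $t$. Since $\|y-x\|=t$, this contradicts \eqref{max}.

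Therefore $x(\gamma)=1$, that is, $x^\gamma=x$. It follows that $|\varphi(e_\gamma)-\varphi(0)|\le\varepsilon$. As $\gamma$ does not depend on $\varepsilon$, the lemma is proved.
\end{proof}

\subsection{End of the proof}
Consider the countably supported vectors $v$ such that $\|v\|<r$ and $\varphi(x+v)\ne\varphi(x)$. Choose a maximal family of such vectors with pairwise disjoint supports.

Suppose that this family has at least $\kappa$ members. Then it has $\kappa$ distinct members $v_\xi$, $\xi<\kappa$, whose norms are bounded by some $r'<r$. The pointwise sum $Lu:=\sum_\xi u(\xi)v_\xi$ defines a linear mapping $L:\ell_\infty(\kappa)\to\ell_\infty(\Gamma)$ of norm at most $r'$. Lemma \ref{lem42}, applied to $u\mapsto\varphi(x+Lu)$, gives $\varphi(x+v_\gamma)=\varphi(x)$ for some $\gamma$, which is false.

So the family has at most $\theta$ members. By maximality, the union $D$ of their supports has the required property. \qed

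\section{Proof of Theorem \ref{th21}}
\subsection{To choose a dense hyperplane}
The following lemma is used again in Section 6.

\begin{lemma}\label{lem51}
Let $X$ be a Banach space with a dense subset of infinite cardinality $\varrho$, and set $\Lambda:=2^\varrho$. Let $\psi_0$ be an unbounded linear form on a subspace of $X$ of dimension at most $\varrho$. Then $\psi_0$ has a linear extension $\psi:X\to\R$ such that the dense hyperplane $Y:=\ker\psi$ has the following property.

If a local contraction $T$ of $Y$ has no fixed point, then there exist $s>0$, $k<1$ and $G:B_X(0,s)\to X$ which satisfy the following conditions.
\begin{itemize}
\item[(1)] $G$ is $k$-Lipschitzian and $G(0)=0$.
\item[(2)] $\psi(z)=1$ implies $\psi(G(z))=1$.
\item[(3)] There is no family $(z_\alpha)_{\alpha<\Lambda}$ such that the vectors $z_\alpha$ and $G(z_\alpha)$, taken all together, are linearly independent.
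\item[(4)] If $T$ is G\^ateaux differentiable, then $G$ is G\^ateaux differentiable outside a subspace of dimension less than $\Lambda$.
\item[(5)] If $T$ is analytic, then $G$ is analytic near each $z\in B_X(0,s)$ with $\psi(z)=1$.
\end{itemize}
\end{lemma}

\begin{proof}
For $d\in\{1,2\}$, call a set $P\subset X^d$ \emph{large} if, for every subspace $W$ with $\dim W<\Lambda$, it contains a $d$-tuple which is linearly independent modulo $W$.

To each continuous mapping from an open ball of $X$ into $X$ we associate two sets: its graph, and the set of points where it is not G\^ateaux differentiable. Since $|X|\le\varrho^{\aleph_0}\le\Lambda$ and $\Lambda^\varrho=\Lambda$, there are at most $\Lambda$ such sets. List those which are large in a sequence $(P_\alpha)$ of length at most $\Lambda$.

We extend $\psi_0$ by transfinite recursion. Before step $\alpha$, the form is defined on a subspace $W_\alpha$ of dimension at most $\varrho+|\alpha|<\Lambda$. Choose in $P_\alpha$ a vector $u$, or a pair $(u,v)$, which is independent modulo $W_\alpha$. Set $\psi(u):=0$ and, in the second case, $\psi(v):=1$. After all these steps, extend $\psi$ linearly to $X$. Its kernel $Y$ is dense because $\psi$ is unbounded.

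Let $T:B_Y(a,r)\to Y$ be a local contraction with constant $k$ and without fixed point. It has a $k$-Lipschitzian extension $\bar T:B_X(a,r)\to X$. This extension maps the closed ball with center $a$ and radius $\|T(a)-a\|/(1-k)<r$ into itself. So it has a fixed point $\bar x$, and $c:=-\psi(\bar x)\neq0$. For $z$ in a small ball $B_X(0,s)$ we set
\[
G(z):=c^{-1}\big(\bar T(\bar x+cz)-\bar x\big).
\]
Condition (1) is clear. Since $\psi(z)=1$ is equivalent to $\bar x+cz\in Y$, we obtain (2). We also obtain (5), because bounded multilinear mappings extend from $Y$ to $X$ with the same norm.

The graph of $\bar T$ contains no pair $(u,v)$ with $\psi(u)=0$ and $\psi(v)=1$, so it is not large. Let $W$ be a subspace which witnesses this. We may assume that $\bar x\in W$. Then $z$ and $G(z)$ are dependent modulo $W$ for every $z$. A family as in (3) would thus yield $\Lambda$ independent vectors in $W$, which is impossible. This proves (3).

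Finally, let $T$ be G\^ateaux differentiable. Since $\bar T$ is Lipschitzian and $Y$ is dense, $\bar T$ is G\^ateaux differentiable, in all directions of $X$, at each point of $B_Y(a,r)$. Its set of points of nondifferentiability therefore misses $Y$. Hence this set is not large, which means that it lies in a subspace of dimension less than $\Lambda$. Adjoining $\bar x$ to this subspace gives (4).
\end{proof}

\subsection{Proof of (a)}
Set $\kappa_0:=\kappa$, $\kappa_{n+1}:=(2^{\kappa_n})^+$, $\varrho:=\sup_n\kappa_n$ and $\Lambda:=2^\varrho$. Let $\Gamma$ be the disjoint union of sets $\Gamma_n$, $n\ge1$, with $|\Gamma_n|=\kappa_n$. Consider the Banach space
\[
X:=\Big\{x\in\ell_\infty(\Gamma):\ \lim_{n\to\infty}\ \sup_{\gamma\in\Gamma_n}|x(\gamma)|=0\Big\}.
\]
The union $X_\infty$ of the subspaces $X_n:=\ell_\infty(\Gamma_1\cup\dots\cup\Gamma_n)$ is dense in $X$ and has cardinality $\varrho$. Moreover, $|X|\ge\prod_{n\ge1}2^{\kappa_n}=\Lambda>\cc$, so $\dim X\ge\Lambda$.

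On the span of the $e_\gamma$, define $\psi_0(e_\gamma):=n$ for $\gamma\in\Gamma_n$. Let $\psi$ and $Y$ be given by Lemma \ref{lem51}. The space $Y$ is a proper dense subspace of $X$, so it is incomplete.

Suppose that (a) fails for $Y$. Then there is a mapping $G$ on $B:=B_X(0,s)$ which satisfies (1)--(4). We shall contradict (3).

\medskip
\noindent\emph{Step 1. For $z\in B$ and $\beta\in\Gamma$ there is a set $D(z,\beta)\subset\Gamma$ of cardinality at most $\theta$ such that}
\begin{equation}\label{dep}
G(z+v)(\beta)=G(z)(\beta)
\end{equation}
\emph{for all $v\in c_0(\Gamma)$ which vanish on $D(z,\beta)$ and satisfy $\|z\|+\|v\|<s$.}

Let $W$ be the subspace given by (4). The subspace $W+X_\infty$ has dimension less than $\Lambda$, so it is proper. Hence $z$ is the limit of a sequence $z_j\in B\setminus(W+X_\infty)$. The affine spaces $z_j+X_n$ do not meet $W$. Thus Theorem \ref{th24} applies to the function $v\mapsto G(z_j+v)(\beta)$ on the ball $B_{X_n}(0,s-\|z_j\|)$. Let $D(z,\beta)$ be the union, over all $j$ and $n$, of the sets which it provides. For finitely supported $v$, we obtain \eqref{dep} by letting $j\to\infty$. The general case follows by truncating $v$.

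\medskip
\noindent\emph{Step 2. Choice of coordinates which do not interact.}

Fix an integer $N>2/s$. For $n\ge N$ and $\gamma\in\Gamma_n$, set $u_\gamma:=e_\gamma/n$. By (2) we have $\psi(G(u_\gamma))=\psi(u_\gamma)=1$, and by (1) we have $\|G(u_\gamma)\|<\|u_\gamma\|$. So $G(u_\gamma)$ is not a multiple of $u_\gamma$, and there is $\sigma(\gamma)\in\Gamma\setminus\{\gamma\}$ such that
\[
b_\gamma:=G(u_\gamma)(\sigma(\gamma))\ne0.
\]
Set
\[
D_\gamma:=\big(\{\sigma(\gamma)\}\cup D(0,\sigma(\gamma))\cup D(u_\gamma,\sigma(\gamma))\big)\setminus\{\gamma\}.
\]
We claim that there are sets $\Delta_n\subset\Gamma_n$, $n\ge N$, with $|\Delta_n|=\kappa_n$, whose union $\Delta$ satisfies
\begin{equation}\label{free}
\forall\gamma\in\Delta,\quad D_\gamma\cap\Delta=\emptyset.
\end{equation}

The set $\bigcup_{m<n}\Gamma_m$ has at most $2^{\kappa_{n-1}}<\kappa_n$ subsets, and $\kappa_n$ is regular. So there is $\Gamma_n'\subset\Gamma_n$ of cardinality $\kappa_n$ such that $D_\gamma\cap\bigcup_{m<n}\Gamma_m$ is the same set $R_n$ for all $\gamma\in\Gamma_n'$. We have $|R_n|\le\theta$. Remove from $\Gamma_n'$ all the sets $R_m$ with $m\ge N$, and all the sets $D_\gamma$ with $\gamma\in\Gamma_m$ and $N\le m<n$. At most $\kappa_{n-1}$ points are removed. Let $\Delta_n$ be obtained by applying Theorem \ref{hajnal} to what remains.

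Let $\gamma\in\Delta_n$. Then $D_\gamma$ misses $\Delta_n$ by Theorem \ref{hajnal}. It misses $\Delta_m$ for $m<n$ because $R_n$ was removed, and for $m>n$ because $D_\gamma$ was removed. This proves \eqref{free}.

\medskip
\noindent\emph{Step 3. Construction of an independent family.}

For $t\in\prod_{n\ge N}\Delta_n$, set $z(t):=\sum_{n\ge N}u_{t(n)}$. This vector belongs to $c_0(\Gamma)$ and has norm $1/N$. For $\gamma\in\Delta_n$ we have
\begin{equation}\label{detect}
z(t)(\sigma(\gamma))=0,\qquad
G(z(t))(\sigma(\gamma))=
\begin{cases}b_\gamma&\text{if }t(n)=\gamma,\\ 0&\text{if }t(n)\ne\gamma.\end{cases}
\end{equation}
Indeed, \eqref{free} shows that $\sigma(\gamma)\notin\Delta$, and that $\Delta\setminus\{\gamma\}$ misses both $D(u_\gamma,\sigma(\gamma))$ and $D(0,\sigma(\gamma))$. If $t(n)=\gamma$, we apply \eqref{dep} with $z=u_\gamma$ and $v=z(t)-u_\gamma$. Otherwise we apply it with $z=0$ and $v=z(t)$. In both cases $\|z\|+\|v\|\le2/N<s$.

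For $n\ge N$, choose an injection $j_n$ from the power set of $\kappa_{n-1}$ into $\Delta_n$. To each $A\subset\varrho$ associate the sequence $(j_n(A\cap\kappa_{n-1}))_{n\ge N}$. This gives $\Lambda$ sequences, any two of which differ at all large $n$. Suppose that
\[
\sum_{l=1}^m\big(\alpha_l\,z(t_l)+\alpha_l'\,G(z(t_l))\big)=0
\]
for distinct sequences $t_1,\dots,t_m$ of this family. Choose $n$ such that $t_1(n),\dots,t_m(n)$ are distinct. By \eqref{detect}, evaluation at $\sigma(t_l(n))$ gives $\alpha_l'=0$ for each $l$. Evaluation at $t_l(n)$ then gives $\alpha_l=0$. This contradicts (3), and (a) is proved.

\subsection{Proof of (b)}
We isolate the part of the argument which is valid for every $Y$.

\begin{lemma}\label{lem52}
Assume {\rm(i)--(iii)} and $(S)$. Set $A:=D_Gh(\hat x)$ and let $R$ be a bounded linear right inverse of $A$. For $w\in\ker A$, the mapping
\[
T_t(y):=y-h(\hat x+tw+Ry)
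\]
is a local contraction on $B_Y(0,r)$ when $r>0$ is small enough and then $t>0$ is small enough. If, for each $w$, there is such an $r$ for which $T_t$ has a fixed point for all small $t$, then the multiplier rule holds.
\end{lemma}

\begin{proof}
Write $\rho(x):=h(x)-A(x-\hat x)$, so that $T_t(y)=-\rho(\hat x+tw+Ry)$. By $(S)$, the mapping $T_t$ is $\frac12$-Lipschitzian on $B_Y(0,r)$ for small $r$ and $t$, and $T_t(0)=o(t)$. This proves the first assertion.

A fixed point $y_t$ satisfies $\|y_t\|\le2\|T_t(0)\|=o(t)$. Thus $x_t:=\hat x+tw+Ry_t$ satisfies $h(x_t)=0$ and $(x_t-\hat x)/t\to w$. Suppose that $D_Hf(\hat x)w>0$ and $D_Hg_i(\hat x)w>0$ for all $i\in I$. By (i) and (ii), for small $t$ the point $x_t$ is feasible and $f(x_t)>f(\hat x)$. This is impossible.

Hence the image of $\ker A$ under $(D_Hf(\hat x),(D_Hg_i(\hat x))_{i\in I})$ is a subspace of $\R^{1+|I|}$ which misses the open positive orthant. By separation there are nonnegative numbers $\lambda_0$ and $\lambda_i$, not all zero, such that $\ell:=\lambda_0D_Hf(\hat x)+\sum_{i\in I}\lambda_iD_Hg_i(\hat x)$ vanishes on $\ker A$. Since $u-RAu\in\ker A$ for all $u\in E$, equality \eqref{rule} holds with $\mu:=-\ell\circ R$.
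\end{proof}

Under $(G)$, the mappings $T_t$ are G\^ateaux differentiable for small $r$ and $t$. So (b) follows from (a).

\subsection{Proof of (c)}
We may assume that $a=F(a)=0$ and $DF(0)=\mathrm{Id}$. Choose $r>0$ such that $\|DF(x)-\mathrm{Id}\|\le\frac12$ on $B_Y(0,r)$. On this ball we have $\|F(x)-F(x')\|\ge\frac12\|x-x'\|$. For $\|y\|<r/2$, the local contraction $x\mapsto y+x-F(x)$ has a fixed point by (a). So $F$ maps the open set $B_Y(0,r)\cap F^{-1}(B_Y(0,r/2))$ bijectively onto $B_Y(0,r/2)$, and the inverse $\Phi$ is $2$-Lipschitzian.

For $x\in B_Y(0,r)$ and $v\in Y$, (a) also applies to the affine contraction $u\mapsto v+u-DF(x)u$. Hence $DF(x)$ is bijective, and $\|DF(x)^{-1}\|\le2$. With $x=\Phi(y)$ we have
\[
y'-y=DF(x)\big(\Phi(y')-\Phi(y)\big)+o(\|y'-y\|),
\]
so $D\Phi(y)=DF(\Phi(y))^{-1}$. This depends continuously on $y$, by the identity $L^{-1}-M^{-1}=L^{-1}(M-L)M^{-1}$. \qed

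\section{Proof of Theorem \ref{th22}}
Let $X$ be the given space. We apply Lemma \ref{lem51} with $\varrho=\aleph_0$, $\Lambda=\cc$, and any unbounded linear form on a subspace of countable dimension. By Lemma \ref{lem52}, it suffices to prove (a) for $Y=\ker\psi$.

Suppose that (a) fails. Then there is a mapping $G$ on $B:=B_X(0,s)$ which satisfies (1), (2), (3) and (5). The set $H:=\{z\in B:\psi(z)=1\}$ is convex and dense in $B$. Let $U$ be the union of the open balls which are contained in $B$, are centered in $H$, and on which $G$ is analytic. By (5), $U$ contains $H$. So $U$ is open, connected and dense in $B$.

\subsection{To find one independent pair}
We claim that, for each finite-dimensional subspace $W$, there is $z\in U$ such that $z$ and $G(z)$ are independent modulo $W$.

Suppose that the claim fails for some $W$. Independence modulo $W$ is an open condition, so it then fails at every point of $B$. We can thus write
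\[
G(z)=\alpha(z)z+w(z)\qquad(z\in B\setminus W),
\]
with $\alpha(z)\in\R$ and $w(z)\in W$. Locally, $\alpha(z)=\ell(G(z))/\ell(z)$ for some $\ell\in X^*$ which vanishes on $W$. So $\alpha$ and $w$ are continuous. By (2),
\begin{equation}\label{one}
\alpha(z)+\psi(w(z))=1
\end{equation}
on $H\setminus W$. Since $\psi$ is continuous on $W$, equality \eqref{one} extends by density to $B\setminus W$.

Choose $e\in X$ with $\|e\|=\operatorname{dist}(e,W)=1$. For $0<t<s$, condition (1) gives $t|\alpha(te)|=\operatorname{dist}(G(te),W)\le kt$, and then $\|w(te)\|\le2kt$. Letting $t\to0$ in \eqref{one}, we obtain $1\le k$. This contradiction proves the claim.

\subsection{Proof of (a)}
Let $M_n$ be the set of $(z_1,\dots,z_n)\in U^n$ such that the $2n$ vectors $z_i$, $G(z_i)$ are linearly dependent. By the claim and induction, there is a point of $U^n$ outside $M_n$. Apply $2n$ suitable continuous linear forms to these $2n$ vectors and take the determinant. We obtain an analytic function on $U^n$ which vanishes on $M_n$ but not identically. Since $U^n$ is connected, $M_n$ is nowhere dense.

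Theorem \ref{mycielski} now provides $\cc$ points $z$ such that all the vectors $z$ and $G(z)$ are linearly independent. This contradicts (3). \qed

\section{Proof of Theorem \ref{th23}}
If $\dim Y<\infty$, we discard the inactive constraints by (ii), and the multiplier property for $(H)$ is then \cite[Theorem 2.2]{Y}. If $Y$ is complete, Lemma \ref{lem52} and Banach's fixed-point theorem give the multiplier property for $(S)$, hence also for $(C^\infty)$.

For the converses we take $E:=\R\times Y$ and $f(t,y):=t$, with no inequality constraints. It suffices to find a mapping $h$ of the required class which has an isolated zero at the origin and whose derivative there is $(t,y)\mapsto y$. The origin then solves $({\mathcal P})$ for a small $\Omega$, and (i)--(iii) hold, but \eqref{rule} forces $\lambda_0=0$.

\subsection{Proof of (a)}
Let $\dim Y=\infty$. By a theorem of Dugundji \cite{DU}, there is a continuous retraction of the closed unit ball of $Y$ onto the unit sphere. Extend it by the identity to a continuous mapping $\rho:Y\to Y\setminus\{0\}$. Then $\|\rho(y)-y\|\le2$ for all $y$. Set
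\[
h(t,y):=t^2\rho(y/t^2)\quad(t\ne0),\qquad h(0,y):=y.
\]
We have $\|h(t,y)-y\|\le2t^2$. So $h$ is continuous, and it is Fr\'echet differentiable at the origin with the required derivative. The origin is its only zero.

\subsection{Proof of (b) and (c)}
Let $X\ne Y$ be the completion of $Y$. Fix $\bar x\in X\setminus Y$ and points $y_n\in Y$ with $\|y_n-\bar x\|\le2^{-n^2}$. Let $\chi\in C^\infty(\R)$ be equal to $1$ on $]-\infty,1]$ and to $0$ on $[2,\infty[$, and set
\[
u(s):=y_0+\sum_{n\ge0}\chi(2^ns)(y_{n+1}-y_n).
\]
This series and all its derived series converge uniformly. So $u:\R\to X$ is of class $C^\infty$, bounded, and $L$-Lipschitzian for some $L$. We have $u(0)=\bar x$. Near each $s>0$, the curve $u$ stays in a finite-dimensional subspace of $Y$.

For (b), set $q(z):=\|z\|$. For (c), set $q(z):=\|Qz\|^2$, where $Q$ is a linear injection of norm at most $1$ from $X$ into a Hilbert space. For an inner product space, $Q$ is the identity. For a separable space, take $Qz:=(2^{-n}\ell_n(z))_{n\ge1}$, where $(\ell_n)$ is a separating sequence in the unit ball of $X^*$. In all cases $0<q(z)$ for $z\ne0$, and $q(z)\le\|z\|$ for $\|z\|\le1$.

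Let $\tau(t):=e^{-1/t^2}$ for $t\ne0$ and $\tau(0):=0$. Define
\[
h(t,y):=y-\tau(t)\,u\big(q(y-\tau(t)\bar x)\big).
\]
If $t\ne0$ and $y\in Y$, then $z:=y-\tau(t)\bar x$ is not zero. Hence $h$ maps $\R\times Y$ into $Y$. If $h(t,y)=0$, then $z=\tau(t)(u(q(z))-u(0))$. Near the origin this gives $\|z\|\le L\tau(t)\|z\|$ with $L\tau(t)<1$. So $z=0$, and therefore $(t,y)=(0,0)$. Thus the origin is an isolated zero.

In case (b), the mapping $(t,y)\mapsto u(q(y-\tau(t)\bar x))$ is bounded and Lipschitzian, and $\tau(0)=\tau'(0)=0$. So $h$ is strictly differentiable at the origin with the required derivative.

In case (c), the formula defines a $C^\infty$ mapping from $\R\times X$ into $X$. It remains to check that its derivatives at points of $\R\times Y$, in directions from $\R\times Y$, belong to $Y$. For $t\ne0$ this holds because $h(t,y)-y$ stays locally in a finite-dimensional subspace of $Y$. For $t=0$ it holds because all derivatives of $h(t,y)-y$ vanish, $\tau$ being flat at $0$. So $h:\R\times Y\to Y$ is of class $C^\infty$ and has the required derivative at the origin. \qed

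\end{document}
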